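\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\set{\{}{\}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bj}{\boldsymbol{j}}
\DeclareMathOperator{\ccap}{\mathsf{cap}}
\DeclareMathOperator{\In}{In}

\begin{document}

\title{A Sharp Complexity Threshold for\\ Sequences of Coloring Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring channel deletes every letter outside a fixed subset of the alphabet. We ask when the capacity of a sequence of such channels, and an optimal code for it, can be found efficiently, with the alphabet and the channels being part of the input. The answer changes abruptly at $\log_2(2+\sqrt5)\approx 2.083$ bits per letter. For sequences whose capacity is at most this value, we compute the digits of the capacity and the size of an optimal code, and we encode and decode an optimal code, all in polynomial time. If the bound on the capacity is raised by any fixed amount, each of these tasks becomes \#P-hard, even for channels of two letters. Similarly, for a fixed positive rational $\lambda$, deciding whether the capacity is at least $\log_2\lambda$ bits takes polynomial time if $\lambda<2+\sqrt5$ and is \#P-hard otherwise. Under the exponential time hypothesis, the hard cases require time exponential in the number of channels. Our tools also give all the limit points of the set of capacities, measured in bits.
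\end{abstract}

\begin{IEEEkeywords}
Coloring channel, capacity, reconstruction codes, computational complexity, independence polynomial
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} a protein is read by attaching fluorescent markers to a few types of amino acids, only the marked types are seen. Bariffi, Wachter-Zeh, and Yaakobi~\cite{BWY} modeled such a reading by a \emph{coloring channel}, which keeps the letters of a given subset in their original order and drops the rest. Several readings with different subsets reveal more, but may still leave the input ambiguous. For instance, if one channel keeps the letters a, l, r, t, and another keeps i, l, r, t, then both ``trail'' and ``trial'' are received as the pair ``tral'', ``tril''. A \emph{reconstruction code} is a set of sequences with no ambiguity of this kind. The largest such code of length $n$ has size $\theta^{n+o(n)}$, where $\theta$ is called the \emph{growth rate}. The logarithm of $\theta$ is the \emph{capacity}.

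Yu and Schwartz~\cite{YS} showed that the capacity is a function of the \emph{pairs graph}, in which two letters are adjacent when some channel keeps both. They found it for uniform sunflowers, two sets, and paths, and tabulated it for alphabets of size $3$ and $4$, with the exception of the $4$-cycle. They asked for further exact capacities, for a description of codes that attain them, and for efficient encoders and decoders.

It was then observed in~\cite{BCWY,YGS} that the channel outputs form a trace monoid. By the formula of Cartier and Foata~\cite{CF}, $1/\theta$ is therefore the smallest positive root of the signed independence polynomial of the pairs graph. This settled the cycles, but in general the polynomial is expensive to compute. Bariffi \emph{et al.}~\cite{BCWY} computed it for $t$ channels in $2^t$ times a polynomial number of steps, and proved that computing the capacity of arbitrary channels to high precision is \#P-hard. The same root is Shearer's threshold for the Lov\'asz local lemma~\cite{She85,SS}. In that setting, Harvey, Srivastava, and Vondr\'ak~\cite{HSV} proved that testing Shearer's criterion is \#P-hard when the probabilities of the events are part of the input. These statements do not tell us where the hardness begins, or whether it is hard to test that given channels support a \emph{fixed} rate.

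Our main contribution is to locate the boundary exactly (Theorems~\ref{thm:easy} and~\ref{thm:hard}). Fix a number $\lambda$ and consider the sequences of coloring channels with $\theta\leq\lambda$. If $\lambda\leq 2+\sqrt5$, then the digits of the capacity and the size of an optimal code can be computed in polynomial time, and an explicit optimal code has a polynomial-time encoder and decoder. If $\lambda>2+\sqrt5$, then all of these tasks are \#P-hard, whichever optimal code is used. For rational $\lambda$, the same boundary governs the problem of deciding whether arbitrary channels satisfy $\theta\geq\lambda$. Thus, it is easy to decide whether the channels can carry two bits per letter, and \#P-hard to decide whether they can carry three. Hardness holds for channels of size two whose pairs graph is planar and bipartite. For general pairs graphs we also show, under the exponential time hypothesis, that the factor $2^t$ cannot be improved to $2^{o(t)}$. As a consequence of the same theorems, Shearer's criterion for a fixed rational probability $p$ can be tested in polynomial time if $p>\sqrt5-2$, and is \#P-hard to test if $p<\sqrt5-2$.

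Our second contribution describes which capacities occur. In Theorem~\ref{thm:limit} we determine all the limit points of the set of growth rates. They consist of an explicit sequence $4,\,4.0136,\,4.0315,\ldots$, followed by the whole half-line $[\rho^5,\infty)$, where $\rho$ is the real root of $\rho^3=\rho+1$ and $\rho^5\approx4.0796$. This parallels the theorems of Hoffman~\cite{Hof} and Shearer~\cite{She89} on the spectral radius of graphs, which were recently extended to matching polynomials in~\cite{LMWW}. Those results cover pairs graphs that are line graphs, and already give the limit points in $[2+\sqrt5,\infty)$.

Several ideas in the proofs come from earlier work. The code is the normal form of Anisimov and Knuth~\cite{AK}, combined with enumerative coding~\cite{Cov}. Structural thresholds similar to ours are known for the spectral radius of graphs~\cite{WN} and of hypergraphs~\cite{MLZ}, and the constant $2+\sqrt5$ appears in the latter. Greedily built caterpillars are due to Shearer~\cite{She89}; we need a version with an exponential error bound. Recovering an exact value by comparing it with gadgets follows~\cite{GJ,BGGS}, and we use interpolation as in~\cite{Vad,Cur}. The difficulty particular to our setting is that letters carry no weights and the evaluation point is fixed. Moreover, no part of the construction may have growth rate above $\lambda$, although $\lambda$ may be arbitrarily close to the range in which all instances are easy.

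Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:easy} gives the code and the algorithms, and Section~\ref{sec:hard} proves the matching hardness results. The limit points are found in Section~\ref{sec:limit}. Section~\ref{sec:conc} summarizes the results and raises some questions.

\section{Preliminaries}
\label{sec:prelim}

Write $[n]\eqdef\set{1,\dots,n}$, and let $\Sigma=[q]$ with $q\geq2$. A sequence of coloring channels is a tuple $\cI=(I_1,\dots,I_t)$ of non-empty subsets of $\Sigma$. For $\bx\in\Sigma^n$, let $\bx_I$ be the subsequence formed by the letters that lie in $I$, and let $\bx_\cI\eqdef(\bx_{I_1},\dots,\bx_{I_t})$. A reconstruction code is a subset of $\Sigma^n$ on which $\bx\mapsto\bx_\cI$ is injective. It is \emph{optimal} if it has the same size as $\cA_\cI(n)\eqdef\set{\bx_\cI:\bx\in\Sigma^n}$. The capacity and the growth rate are
\[
\ccap(\cI)\eqdef\limsup_{n\to\infty}\frac1n\log_q\abs{\cA_\cI(n)},\qquad \theta(\cI)\eqdef q^{\ccap(\cI)},
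\]
so the capacity in bits is $\log_2\theta(\cI)$. Letters that belong to no channel do not affect $\theta(\cI)$, and we assume that there are none.

All graphs are finite and simple. We write $G[U]$ for the subgraph induced by $U$, and $N[v]$ for the set consisting of $v$ and its neighbors. The pairs graph $P_\cI$ has vertex set $\Sigma$, with two letters adjacent if they lie in a common channel. Any graph without isolated vertices is the pairs graph of its own edges, regarded as channels of size two. The signed independence polynomial of $G$ is
\[
\mu_G(\zeta)\eqdef\sum_{U\text{ independent in }G}(-\zeta)^{\abs U}.
\]

Two sequences over $V(G)$ are \emph{equivalent} if one is obtained from the other by repeatedly swapping consecutive letters that are not adjacent in $G$. A letter is \emph{initial} in an equivalence class if some member of the class begins with it. Let $\theta(G)$ be the exponential growth rate of the number of classes of length $n$, with $\theta(G)=0$ if $G$ has no vertices. We use the following known results.

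\begin{theorem}
\label{thm:known}
Let $G$ be a graph with at least one vertex.
\begin{enumerate}
\item \cite{CP} We have $\bx_\cI=\by_\cI$ if and only if $\bx$ and $\by$ are equivalent with respect to $P_\cI$. Hence $\theta(\cI)=\theta(P_\cI)$.
\item \cite{CF,Vie} For $U\subseteq V(G)$, the number of classes of length $n$ with no initial letter in $U$ is the coefficient of $\zeta^n$ in $\mu_{G[U]}(\zeta)/\mu_G(\zeta)$. In particular, $\sum_n\abs{\cA_\cI(n)}\zeta^n=1/\mu_{P_\cI}(\zeta)$.
\item \cite{BCWY,YGS} The smallest positive root of $\mu_G$ is $1/\theta(G)$. In particular, $\theta(G)$ is the largest growth rate of a component of $G$.
\item \cite{Csi} If $H$ is a subgraph of $G$, then $\theta(H)\leq\theta(G)$. The inequality is strict if $G$ is connected and $H\neq G$.
\end{enumerate}
\end{theorem}

We study four computational tasks.

\begin{definition}
\label{def:tasks}
Fix a real number $\lambda>0$.
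\begin{itemize}
\item $\textsc{Rate}_\lambda$, defined for rational $\lambda$: given any $\cI$, decide whether $\theta(\cI)\geq\lambda$.
\item $\textsc{Capacity}_\lambda$: given $b$, and $\cI$ with $\theta(\cI)\leq\lambda$, compute $\ccap(\cI)$ with error at most $2^{-b}$.
\item $\textsc{Size}_\lambda$: given $n$, and $\cI$ with $\theta(\cI)\leq\lambda$, compute $\abs{\cA_\cI(n)}$.
\item $\textsc{Code}_\lambda$: given $n$, and $\cI$ with $\theta(\cI)\leq\lambda$, encode each integer message $1\leq i\leq\abs{\cA_\cI(n)}$ as a sequence $\bx\in\Sigma^n$, and decode $i$ from $\bx_\cI$.
\end{itemize}
\end{definition}

Algorithms are deterministic, and ``polynomial'' means polynomial in $q$, $t$, and $b$ or $n$. A task is \emph{\#P-hard} if a polynomial-time solution, used as a subroutine, gives a polynomial-time algorithm for every function in \#P.

Our main tool is a standard ratio of independence polynomials (see~\cite{SS,HSV}).

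\begin{definition}
Fix $\lambda>0$ and let $z\eqdef1/\lambda$. A graph $G$ is \emph{subcritical} if $\theta(G)<\lambda$, that is, if $\mu_G$ is positive on $[0,z]$. If $G-v$ is subcritical, the \emph{ratio} of $G$ at $v$ is
\[
r(G,v)\eqdef\frac{z\,\mu_{G-N[v]}(z)}{\mu_{G-v}(z)}=1-\frac{\mu_G(z)}{\mu_{G-v}(z)}.
\]
\end{definition}

\begin{lemma}
\label{lem:ratio}
Suppose that $G-v$ is subcritical.
\begin{enumerate}
\item The ratio $r(G,v)$ is positive, continuous, and strictly increasing in $z$. The numbers $r(G,v)-1$ and $\theta(G)-\lambda$ have the same sign, and $\theta(G)/\lambda$ lies between $1$ and $r(G,v)$.
\item If $u_1,\dots,u_d$ are the neighbors of $v$, and $G_i\eqdef G-\set{v,u_1,\dots,u_{i-1}}$, then
\begin{equation}
\label{eq:rec}
r(G,v)=z\prod_{i\in[d]}\frac{1}{1-r(G_i,u_i)}.
\end{equation}
\item If $G$ consists of disjoint subcritical graphs $H$ and $T$, and one edge from $v\in V(H)$ to $u\in V(T)$, then
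\begin{equation}
\label{eq:join}
r(G,v)=\frac{r(H,v)}{1-r(T,u)}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $r(\zeta)$ denote the ratio at a point $\zeta>0$ with $\zeta\theta(G-v)<1$. By Theorem~\ref{thm:known}, $r(\zeta)/\zeta$ is a convergent power series with non-negative coefficients and constant term $1$. So $r(\zeta)/\zeta$ is non-decreasing and $r(\zeta)$ is strictly increasing. The claim about signs follows from $\mu_G(\zeta)=(1-r(\zeta))\mu_{G-v}(\zeta)$. Put $z_0=1/\theta(G)$. If $z_0\leq z$, then $\theta(G)=r(z_0)/z_0\leq r(z)/z$. If $z_0>z$, then $r(z)/z\leq r(\zeta)/\zeta<1/\zeta$ for all $\zeta\in[z,z_0)$, so $r(z)/z\leq\theta(G)$. This proves the first part. The product in~\eqref{eq:rec} telescopes, and~\eqref{eq:join} holds since $\mu$ is multiplicative over disjoint unions.
\end{IEEEproof}

By~\eqref{eq:rec}, attaching a leaf to $v$ and passing to that leaf changes the ratio by the increasing map
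\[
f(r)\eqdef\frac{z}{1-r}.
\]
When $\lambda>4$ we write $\lambda=2+K+K^{-1}$ with $K>1$. Then $z=K/(K+1)^2$, and the fixed points of $f$ are
\[
r_-\eqdef\frac1{K+1},\qquad r_+\eqdef\frac K{K+1},
\]
which satisfy $r_-+r_+=1$ and $r_-r_+=z$. For $0\leq r<r_+$, the iterates $f^k(r)$ converge monotonically to $r_-$, strictly so unless $r=r_-$. In particular, a path on $k$ vertices is subcritical and has ratio $f^k(0)$ at an endpoint.

Attaching a leaf to $v$ and staying at $v$ multiplies the ratio by $w\eqdef1/(1-z)$. We have
\begin{equation}
\label{eq:w}
w=\frac{(K+1)^2}{K^2+K+1},\qquad K-w=\frac{K^3-K-1}{K^2+K+1}.
\end{equation}
Two values of $K$ are special. The golden ratio $\varphi$, with $\varphi^2=\varphi+1$, gives $\lambda=\varphi^3=2+\sqrt5$. The plastic number $\rho\approx1.3247$, with $\rho^3=\rho+1$, gives $\lambda=\rho^5$.

\section{Optimal Codes and Efficient Algorithms}
\label{sec:easy}

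We first reduce coding to the computation of independence polynomials. We then show that these are easy to compute when the growth rate is at most $2+\sqrt5$.

\subsection{An optimal code}

\begin{definition}
Let $G=P_\cI$. The \emph{lexicographic automaton} has the subsets of $\Sigma$ as states. In state $U$ it may read any letter $a\notin U$, and then it moves to $(U\cup[a-1])\setminus N[a]$. The \emph{lexicographic code} of length $n$ consists of the sequences of length $n$ that can be read from the state $\emptyset$.
\end{definition}

\begin{lemma}
\label{lem:code}
The lexicographic code is an optimal reconstruction code. It can be encoded and decoded in polynomial time, given a subroutine that computes $\mu_{G[U]}$ for $U\subseteq\Sigma$.
\end{lemma}

\begin{IEEEproof}
Let $\In(\bx)$ be the set of initial letters of the class of $\bx$. A letter lies in $\In(\bx)$ exactly when it occurs in $\bx$ and no neighbor of it precedes its first occurrence. Hence $\In(a\bx)=\set a\cup(\In(\bx)\setminus N[a])$.

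We claim that $\bx$ can be read from $U$ if and only if $\bx$ is the lexicographically least member of its class and $\In(\bx)\cap U=\emptyset$. By Theorem~\ref{thm:known}, $a\bx$ and $a\by$ are equivalent exactly when $\bx$ and $\by$ are. So $a\bx$ is least in its class exactly when $\bx$ is least in its class and $a=\min\In(a\bx)$. The two conditions $a=\min\In(a\bx)$ and $\In(a\bx)\cap U=\emptyset$ together say that $a\notin U$ and that $\In(\bx)$ avoids $(U\cup[a-1])\setminus N[a]$. The claim follows by induction on the length.

Taking $U=\emptyset$ proves optimality. The claim also shows that if a prefix of length $n-k$ leads to the state $U$, then the number of codewords with that prefix is the coefficient of $\zeta^k$ in $\mu_{G[U]}/\mu_G$. At most $qn$ such numbers suffice to pass between a codeword and its position in the lexicographic order, one letter at a time.

Finally, a letter is initial exactly when it is the first letter in the output of every channel that contains it. The decoder therefore finds the codeword by repeatedly taking the smallest such letter and removing it from the front of those outputs.
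\end{IEEEproof}

\subsection{Growth rate at most $2+\sqrt5$}

\begin{lemma}
\label{lem:width}
If $\theta(G)\leq2+\sqrt5$, then $G$ has pathwidth at most $8$.
\end{lemma}

\begin{IEEEproof}
Let $Y$ be the tree on ten vertices whose center has three neighbors, each carrying two leaves. A graph that does not have a given forest on $k$ vertices as a minor has pathwidth at most $k-2$~\cite{BRST}. It thus suffices to show that $Y$ is not a minor of $G$.

Suppose that it is. Since $Y$ has maximum degree $3$, the graph $G$ contains a subdivision of $Y$. So it contains a tree $Y'$ made of three paths leaving a vertex $v$, each ending in a vertex with two leaves. Take $\lambda=2+\sqrt5$, so that $z=\varphi^{-3}$, $r_-=\varphi^{-2}$, $r_+=\varphi^{-1}$, and $w=\varphi^2/2$. A vertex with two leaves has ratio $zw^2=\varphi/4$, which lies in $(r_-,r_+)$. This interval is preserved by $f$. Hence each component of $Y'-v$ is subcritical, and its ratio at the neighbor of $v$ exceeds $r_-$. By~\eqref{eq:rec},
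\[
r(Y',v)>\frac{z}{r_+^3}=1.
\]
Therefore $\theta(G)\geq\theta(Y')>2+\sqrt5$, a contradiction.
\end{IEEEproof}

\begin{theorem}
\label{thm:easy}
If $\lambda\leq2+\sqrt5$, the tasks of Definition~\ref{def:tasks} can be solved in polynomial time. For every $\lambda$, they can be solved in time $2^t$ times a polynomial.
\end{theorem}

\begin{IEEEproof}
Let $G=P_\cI$. Given $\mu_G$, Sturm sequences allow us to approximate its smallest positive root, and to compare that root with a rational number, in polynomial time. Inverting the power series gives $\abs{\cA_\cI(n)}$. By Lemma~\ref{lem:code}, all four tasks therefore reduce to computing polynomials $\mu_{G[U]}$.

Suppose that $\lambda\leq2+\sqrt5$. In linear time one can either find a path decomposition of $G$ of width at most $8$, or determine that there is none~\cite{Bod}. In the second case $\theta(G)>\lambda$ by Lemma~\ref{lem:width}. This answers $\textsc{Rate}_\lambda$, and cannot happen in the other tasks. In the first case we count the independent subsets of $U$ of each size by scanning the bags in order, remembering only the intersection with the current bag.

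For general $\lambda$ we count as in~\cite{BCWY}. A set of letters is independent when no channel contains two of them. We may thus scan the letters of $U$, remembering which of the $t$ channels contain a chosen letter.
\end{IEEEproof}

\section{Hardness Above $2+\sqrt5$}
\label{sec:hard}

The proof has three ingredients. We build small trees with almost any prescribed ratio. We show that subdividing the edges of a graph of maximum degree $3$ a constant number of times makes it subcritical, so that its ratios can be measured against those trees. Finally, we show that these measurements suffice to count independent sets.

\subsection{Trees with a prescribed ratio}

\begin{lemma}
\label{lem:tune}
Fix $\lambda>\rho^5$ and $0\leq R<r_+$. There are constants $C>0$ and $\gamma>1$ with the following property. For every $s\in[1-R,1]$ and every integer $k\geq1$, there are a subcritical tree $T$ with at most $Ck$ vertices and a vertex $u$ of $T$ such that
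\[
s-C\gamma^{-k}\leq r(T,u)<s.
\]
If $\lambda$ and $s$ are rational, $T$ can be constructed in time polynomial in $k$ and the bit length of $s$.
\end{lemma}

\begin{IEEEproof}
Since $K>\rho$, \eqref{eq:w} gives $r_+/w>r_-$. We also have $wz>(1-r_+/w)^2$. Indeed, $1-r_+/w=r_-(1+r_+^2)$, so this inequality is equivalent to $Kw>(1+r_+^2)^2$, which follows from
\[
K(K+1)^6-(K^2+K+1)(2K^2+2K+1)^2=(K^3-K-1)(K^4+2K^3+4K^2+3K+1)>0.
\]
Increasing $R$ only strengthens the lemma. We may therefore take $R$ rational and so close to $r_+$ that
\[
J\eqdef[R/w,R]\subseteq(r_-,r_+)\qquad\text{and}\qquad\eta\eqdef R/w+wf(R/w)-1>0.
\]

Set $a_0=1-s\in[0,R]$. Given $a_i\in[0,R]$, we have $f(a_i)\leq f(R)<R$. Let $j_i\geq0$ be the largest integer with $w^{j_i}f(a_i)\leq R$, and set $a_{i+1}=w^{j_i}f(a_i)$. Then $a_i\in J$ for all $i\geq1$, we have $j_i\leq\log_w\lambda$, and
\begin{equation}
\label{eq:orbit}
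(1-a_i)a_{i+1}=zw^{j_i}.
\end{equation}
Let $T$ be the path $u_0,\dots,u_{k-1}$ with $j_i$ leaves attached to each $u_i$, and let $u=u_0$. In the rational case the bit length of $a_i$ grows by $O(1)$ at each step, so $T$ is found in polynomial time.

Let $c_i$ be the ratio at $u_i$ of the subtree formed by $u_i,\dots,u_{k-1}$ and their leaves, and let $c_k=0$. Put $s_i=1-a_i$. By~\eqref{eq:rec} and~\eqref{eq:orbit},
\[
c_i=w^{j_i}f(c_{i+1}),\qquad s_i=w^{j_i}f(s_{i+1}).
\]
Since $c_k<s_k$, downward induction gives $c_i<s_i\leq1$ for all $i$. In particular, all these subtrees are subcritical and their ratios are defined. Furthermore,
\[
s_i-c_i=\frac{s_i}{1-c_{i+1}}(s_{i+1}-c_{i+1})\leq\frac{1-a_i}{a_{i+1}}(s_{i+1}-c_{i+1}).
\]
Thus $0<s-r(T,u)\leq1/D_k$, where $D_k\eqdef\prod_{i=0}^{k-1}a_{i+1}/(1-a_i)$.

It remains to show that $D_k$ grows exponentially, although some of its factors may be less than $1$. Let $h(y)\eqdef y(1-y)-z=(y-r_-)(r_+-y)$ and $g(y)\eqdef h(y)/y=1-y-z/y$. On $J$, both functions are less than $1$ and are bounded below by a positive constant. Since $h(1-y)=h(y)$,
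\[
D_k=\frac{a_1}{1-a_0}\cdot\frac{h(a_k)}{h(a_1)}\prod_{i=1}^{k-1}e_i,\qquad\text{where }e_i\eqdef\frac{g(1-a_i)}{g(a_{i+1})}.
\]
By~\eqref{eq:orbit},
\[
g(1-a_i)-g(a_{i+1})=(a_i+a_{i+1}-1)(1-w^{-j_i}).
\]
Let $i\geq1$. If $j_i=0$, then $e_i=1$. If $j_i\geq1$, then $a_i+a_{i+1}-1\geq\eta$ and $1-w^{-j_i}\geq z$, so $e_i\geq1+\eta z$. Finally, choose $p$ with $f^p(R)<R/w$. No $p$ consecutive terms $j_i$ can vanish, because the orbit stays in $J$. Hence $D_k$ is at least a positive constant times $(1+\eta z)^{k/p}$.
\end{IEEEproof}

\subsection{Subdivided graphs}

\begin{definition}
Let $\ell\geq3$ be odd, and let $S$ be a graph of maximum degree at most $3$. We write $S^{(\ell)}$ for the graph obtained by replacing every edge of $S$ by a path with $\ell$ internal vertices. The central vertices of these paths are the \emph{midpoints}. An \emph{$\ell$-subdivided graph} is an induced subgraph of some $S^{(\ell)}$, with its midpoints marked.
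\end{definition}

Such a graph is bipartite, and deleting its midpoints leaves a forest.

\begin{lemma}
\label{lem:sub}
Fix $\lambda>2+\sqrt5$. There are an odd $\ell\geq3$ and a number $R<r_+$ such that every $\ell$-subdivided graph $H$ is subcritical, and $r(H,v)\leq R$ for every midpoint $v$ of $H$.
\end{lemma}

\begin{IEEEproof}
Since $K>\varphi$, we have $z/(1-r_-)^2=1/K<r_+$. We can therefore choose $\alpha\in(r_-,r_+)$ so close to $r_-$ that
\[
R\eqdef\frac{z}{(1-\alpha)^2}<r_+\qquad\text{and}\qquad\alpha+R<1.
\]
As $R>f(\alpha)>r_-$, the numbers $m_k\eqdef f^k(R)$ decrease to $r_-$. Choose $L\geq1$ with $m_L\leq\alpha$, and let $\ell=2L+1$.

Any ordered pair $(u,v)$ of adjacent vertices of $S^{(\ell)}$ lies on a unique subdivided edge $p_0,\dots,p_{\ell+1}$, which we orient so that $(u,v)=(p_k,p_{k+1})$. Define $m(u,v)\eqdef m_k$. Then $m(v,u)=m_{\ell-k}$, and one of $k$ and $\ell-k$ exceeds $L$. We obtain
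\begin{equation}
\label{eq:messages}
m(u,v)+m(v,u)\leq\alpha+R<1,\qquad z\prod_{u'\in N[u]\setminus\set{u,v}}\frac1{1-m(u',u)}\leq m(u,v).
\end{equation}
For $k\geq1$ the second inequality is the identity $f(m_{k-1})=m_k$. For $k=0$ it holds because there are at most two factors, each with $m(u',u)=m_\ell\leq\alpha$.

We prove by induction on the number of vertices that every induced subgraph $H$ of $S^{(\ell)}$ is subcritical, and that $r(H,u)\leq m(u,v)$ whenever $u$ is in $H$ and its neighbor $v$ is not. Let $u\in V(H)$. Then $H-u$ is subcritical, and~\eqref{eq:rec} and the induction hypothesis give
\begin{equation}
\label{eq:bound}
r(H,u)\leq z\prod_{u'}\frac1{1-m(u',u)},
\end{equation}
where $u'$ ranges over the neighbors of $u$ in $H$. If a neighbor $v$ is missing from $H$, the right-hand side is at most $m(u,v)$ by~\eqref{eq:messages}. For any neighbor $v$ it is at most $m(u,v)/(1-m(v,u))<1$, and if $u$ has no neighbors it equals $z<1$. So $H$ is subcritical, which completes the induction.

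At a midpoint $u$, both neighbors $u'$ have $m(u',u)=m_L\leq\alpha$, and~\eqref{eq:bound} gives $r(H,u)\leq R$.
\end{IEEEproof}

In the next two lemmas, $\lambda>2+\sqrt5$ is a fixed rational number, $z=1/\lambda$, and $\ell$ and $R$ are given by Lemma~\ref{lem:sub}. After increasing $R$ slightly, we assume that it is rational.

\begin{lemma}
\label{lem:measure}
Fix a rational $\varepsilon\in(0,1/2]$. For an $\ell$-subdivided graph $H$ with $\nu$ vertices, $\mu_H(z)$ can be computed in polynomial time by asking whether $\theta(G)\geq\lambda$ for suitable graphs $G$. Each such $G$ is connected and bipartite, has at least one and at most $O(\nu)$ edges, and is planar if $H$ is. It satisfies $\theta(G)\leq\lambda/(1-\varepsilon)$, and either $\theta(G)=\lambda$ or $\abs{\theta(G)-\lambda}\geq2^{-O(\nu)}$.
\end{lemma}

\begin{IEEEproof}
Delete the midpoints one at a time, using $\mu_H(z)=(1-r(H,v))\mu_{H-v}(z)$. The forest that remains is evaluated by~\eqref{eq:rec}. It thus suffices to find $r\eqdef r(H,v)$ for a midpoint $v$, and we may replace $H$ by the component of $v$. We know that $0<r\leq R$. If $z$ has denominator $z'$, then $r$ has denominator at most $Q\eqdef(2z')^\nu$.

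We maintain an interval $[y-\Delta,y]\subseteq[0,R]$ containing $r$, starting with $[0,R]$. Apply Lemma~\ref{lem:tune} with $s=1-y+\varepsilon\Delta$. It gives a tree $T$ with $O(1+\log(1/\Delta))$ vertices such that $\tau\eqdef1-r(T,u)$ satisfies
\[
y-\varepsilon\Delta<\tau\leq y-\varepsilon\Delta/2.
\]
Let $G$ consist of $H$, $T$, and the edge $uv$. By~\eqref{eq:join}, $r(G,v)=r/\tau$, so $\theta(G)\geq\lambda$ exactly when $r\geq\tau$. If the answer is yes, we pass to the interval $[y-\varepsilon\Delta,y]$. Otherwise we pass to $[y-\Delta,y-\varepsilon\Delta/2]$. In both cases the length is multiplied by at most $1-\varepsilon/2$. We stop once it is less than $1/(2Q^2)$, which takes $O(\nu)$ steps, and then recover $r$ by continued fractions. All the trees used have $O(\nu)$ vertices.

Since $\tau>(1-\varepsilon)y\geq(1-\varepsilon)r$, Lemma~\ref{lem:ratio} gives $\theta(G)\leq\lambda/(1-\varepsilon)$. Finally, suppose that $\theta(G)\neq\lambda$. Then $r(G,v)\neq1$, so $\mu_G(z)$ is a non-zero rational number with denominator $2^{O(\nu)}$. The derivative of $\mu_G$ is bounded by $2^{O(\nu)}$ on $[0,1]$, and $\mu_G(1/\theta(G))=0$. Hence $\abs{\theta(G)-\lambda}\geq\abs{z-1/\theta(G)}\geq2^{-O(\nu)}$.
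\end{IEEEproof}

\subsection{Interpolation}

\begin{lemma}
\label{lem:interp}
Let $F$ be a connected graph with at least one edge and maximum degree at most $3$. Let $N=\abs{V(F)}+\abs{E(F)}$, let $d\in[3N]$, and put $M\eqdef(d+1)^{3N/d+6}$. Then the polynomial $\mu_F$ can be computed from the values $\mu_H(z)$ for at most $M$ connected $\ell$-subdivided graphs $H$. Each has $O(dN)$ vertices, and is planar if $F$ is. Constructing these graphs and recovering $\mu_F$ takes time $(MN)^{O(1)}$, with an exponent that does not depend on $d$.
\end{lemma}

\begin{IEEEproof}
Replace each vertex $v$ of $F$ by a path of \emph{copies} $v_0,\dots,v_{\deg v}$. For each edge $uv$ of $F$, join a copy of $u$ to a copy of $v$, using each of $v_1,\dots,v_{\deg v}$ once. If $F$ is planar, use the copies in the cyclic order of the edges around $v$, which preserves planarity. Now subdivide every edge once. We call the new vertices \emph{links}. A link is \emph{inner} if it lies between two copies of the same vertex, and \emph{outer} otherwise. Let $S$ be the resulting graph, and let $X$ consist of the links and the copies $v_0$. Then $S$ has maximum degree at most $3$, the vertices of $X$ have degree at most $2$, and $\abs X\leq3N$.

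For $\bj\in\set{0,\dots,d}^X$, obtain $H(\bj)$ from $S^{(\ell)}$ by attaching a path of $j_x$ new vertices to each $x\in X$. This graph is $\ell$-subdivided, as one sees by first attaching long paths to $S$ at the vertices of $X$.

Let $\pi_k>0$ be the value at $z$ of the polynomial $\mu$ of a path on $k$ vertices, with $\pi_0=\pi_{-1}=1$. Then $z\pi_{k-1}/\pi_k=f^{k+1}(0)$, and these numbers are distinct for $k\geq0$. Define a polynomial of degree at most one in each of the variables $y_x$, $x\in X$, by
\[
\Phi\eqdef\sum_{\sigma\in\set{0,1}^{V(S)}}\ \prod_{x\in X}y_x^{\sigma_x}\prod_{v\in V(S)\setminus X}(-z)^{\sigma_v}\prod_{uv\in E(S)}\pi_{\ell-\sigma_u-\sigma_v}.
\]
Grouping the independent sets of $H(\bj)$ by their intersection with $V(S)$ gives
\begin{equation}
\label{eq:phi}
\mu_{H(\bj)}(z)=\Phi\Bigl(\bigl(-f^{j_x+1}(0)\bigr)_{x\in X}\Bigr)\prod_{x\in X}\pi_{j_x}.
\end{equation}

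We next find a point at which $\Phi$ determines $\mu_F$. Write $(A,B,C)=(\pi_\ell,\pi_{\ell-1},\pi_{\ell-2})$. Since $zB/A\neq zC/B$, the number $D\eqdef AC-B^2$ is non-zero. Summing over $\sigma_x$ for a link $x$ leaves a factor that depends on the values of $\sigma$ at its two neighbors. With rows and columns indexed by $0$ and $1$, this factor is
\[
W(y_x)=\begin{pmatrix}A^2+y_xB^2&AB+y_xBC\\AB+y_xBC&B^2+y_xC^2\end{pmatrix}.
\]
Set $y_x=-A/C$ at inner links and $y_x=-B^2/C^2$ at outer links. The corresponding matrices are
\[
W'=D\begin{pmatrix}A/C&0\\0&-1\end{pmatrix},\qquad
W''=D\begin{pmatrix}(AC+B^2)/C^2&B/C\\B/C&0\end{pmatrix}.
\]
The first forces all the copies of a vertex to take the same value. The second forces the vertices of value $1$ to be independent in $F$. Let $\kappa\eqdef-zW'_{11}W''_{01}/(W'_{00}W''_{00})\neq0$, and set $y_{v_0}=2^N\kappa^{-\deg v}$. At this \emph{target point},
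\[
\Phi=\bigl((W'_{00})^2W''_{00}\bigr)^{\abs{E(F)}}\sum_{U\text{ independent in }F}2^{N\abs U}.
\]
The digits of the last sum in base $2^N$ count the independent sets of each size, and so they give $\mu_F$.

The coordinates of the target point take at most six different values. Partition $X$ into $\beta\leq3N/d+6$ blocks of size at most $d$, so that the target point is constant on each block. Identifying the variables within each block turns $\Phi$ into a polynomial in $\beta$ variables, of degree at most $d$ in each. By~\eqref{eq:phi}, the $(d+1)^\beta\leq M$ vectors $\bj$ that are constant on blocks give its values on a grid with $d+1$ points in each direction. Lagrange interpolation now gives its value at the target point. This is a sum of at most $M$ rational numbers, each of bit length polynomial in $N$, which proves the time bound.
\end{IEEEproof}

\subsection{The reduction}

We reduce from two known hard problems. Counting the independent sets (equivalently, the vertex covers) of a planar graph of maximum degree $3$ is \#P-hard~\cite{XZZ}. Also, the exponential time hypothesis (ETH) implies that, for some $\delta>0$, the independence number of a graph of maximum degree $3$ with $N$ vertices and edges in total cannot be computed in time $O(2^{\delta N})$~\cite{IPZ,JS}. In both problems we may assume that the graph is connected.

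\begin{theorem}
\label{thm:hard}
Fix $\lambda>2+\sqrt5$. The tasks $\textsc{Capacity}_\lambda$, $\textsc{Size}_\lambda$, and $\textsc{Code}_\lambda$ are \#P-hard, and so is $\textsc{Rate}_\lambda$ when $\lambda$ is rational. This holds even if every channel has size two and the pairs graph is connected, planar, and bipartite.

Under ETH, there is a constant $c>0$, depending on $\lambda$, such that none of these tasks can be solved in time $2^{ct}$ times a polynomial, even if every channel has size two and the pairs graph is connected and bipartite.
\end{theorem}

\begin{IEEEproof}
For $\textsc{Rate}_\lambda$, let $\lambda_0=\lambda$ and $\varepsilon=1/2$. For the other tasks, choose rationals $\lambda_0>2+\sqrt5$ and $\varepsilon\in(0,1/2]$ with $\lambda_0/(1-\varepsilon)\leq\lambda$. We apply Lemmas~\ref{lem:sub}--\ref{lem:interp} with $\lambda_0$ and $z=1/\lambda_0$, and regard the edges of a graph as channels. We first show that a solution of any one task computes $\mu_H(z)$, for a connected $\ell$-subdivided graph $H$ on $\nu\geq2$ vertices. It will be called polynomially many times, with $q$, $t$, $b$, and $n$ all $O(\nu)$.

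For $\textsc{Rate}_\lambda$, this is Lemma~\ref{lem:measure}.

For $\textsc{Capacity}_\lambda$, every graph $G$ in Lemma~\ref{lem:measure} is a legal input, since $\theta(G)\leq\lambda$. By the last assertion of that lemma, $b=O(\nu)$ bits of its capacity decide whether $\theta(G)\geq\lambda_0$.

For $\textsc{Size}_\lambda$, the edges of $H$ form a legal input $\cI$ by Lemma~\ref{lem:sub}. The numbers $\abs{\cA_\cI(n)}$ for $0\leq n\leq\nu$ determine $\mu_H$ by Theorem~\ref{thm:known}, because $\deg\mu_H\leq\nu$.

A solution of $\textsc{Code}_\lambda$ gives one of $\textsc{Size}_\lambda$, as follows. For $i\in[q^n]$, run the encoder on $i$ for at most its allotted time. If it returns a sequence $\bx\in\Sigma^n$, run the decoder on $\bx_\cI$, and accept $i$ if the result is $i$. Every legal message is accepted. The legal messages use up all of $\cA_\cI(n)$, so on any channel output the decoder returns a legal message. Hence no other $i$ is accepted, and binary search finds $\abs{\cA_\cI(n)}$.

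Now let $F$ be a connected graph of maximum degree at most $3$ with at least one edge. Lemma~\ref{lem:interp} with $d=3N$ computes $\mu_F$ in polynomial time from polynomially many values $\mu_H(z)$. If $F$ is planar, all the graphs involved are planar. This proves \#P-hardness.

For the second statement, take $d$ to be a constant so large that the bound $(MN)^{O(1)}$ of Lemma~\ref{lem:interp} is $O(2^{\delta N/2})$. This is possible since $\log(d+1)/d\to0$. All the calls then have $q,t,b,n\leq C_1N$ for a constant $C_1$. A solution running in time $2^{ct}$ times a polynomial would give $\mu_F$, and hence the independence number of $F$, in time $2^{(\delta/2+cC_1)N}N^{O(1)}$. For $c<\delta/(2C_1)$ this contradicts ETH.
\end{IEEEproof}

Shearer's theorem~\cite{She85,SS} states that $p\,\theta(G)<1$ if and only if, for every family of events of probability at most $p$ with dependency graph $G$, there is a positive probability that none occurs. Applying Theorems~\ref{thm:easy} and~\ref{thm:hard} to $\textsc{Rate}_{1/p}$ gives the following.

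\begin{corollary}
Fix a rational $p\in(0,1)$. Deciding whether a given graph $G$ has this property takes polynomial time if $p>\sqrt5-2$, and is \#P-hard if $p<\sqrt5-2$.
\end{corollary}

\section{Limit Points of the Capacity}
\label{sec:limit}

Lemma~\ref{lem:tune} applies from $\rho^5$ onward, which is below the complexity threshold. We now show that $\rho^5$ is exactly where growth rates become dense. Recall that a path and a cycle on $k$ vertices have growth rates $4\cos^2\frac{\pi}{k+2}$ and $4\cos^2\frac{\pi}{2k}$, respectively~\cite{YS,BCWY,YGS}. Both tend to $4$.

\begin{definition}
For a connected graph $H$ with a root $v$, let $H_k$ be obtained by attaching a path of $k$ new vertices to $v$. We write $\theta_\infty(H,v)\eqdef\lim_{k\to\infty}\theta(H_k)$.
\end{definition}

\begin{lemma}
\label{lem:ray}
Let $\lambda>4$. Then $\theta_\infty(H,v)\leq\lambda$ if and only if $H$ is subcritical and $r(H,v)\leq r_+$. In that case, $\theta_\infty(H,v)=\lambda$ if and only if $r(H,v)=r_+$.
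\end{lemma}

\begin{IEEEproof}
By Theorem~\ref{thm:known}, $\theta(H_k)$ is strictly increasing, so $\theta_\infty(H,v)\leq\lambda$ exactly when all the $H_k$ are subcritical. By~\eqref{eq:join}, this means that $H$ is subcritical and $r(H,v)+f^k(0)<1$ for all $k$. Since $f^k(0)$ increases strictly to $1-r_+$, the first claim follows. As $\lambda$ decreases, $r(H,v)$ increases and $r_+$ decreases, both strictly and continuously. This gives the second claim.
\end{IEEEproof}

Taking $\lambda$ large shows that $\theta_\infty(H,v)$ is finite. It is at least $4$, and it is a limit point of growth rates. Below $\rho^5$ there are no other limit points.

\begin{lemma}
\label{lem:ends}
Every limit point $\lambda^*<\rho^5$ of the set of growth rates equals $\theta_\infty(H,v)$ for some $(H,v)$.
\end{lemma}

\begin{IEEEproof}
Fix $\lambda$ with $\max\set{4,\lambda^*}<\lambda<\rho^5$. Take connected subcritical graphs $G_i$ whose growth rates are distinct and tend to $\lambda^*$. A star with $d$ leaves has ratio $zw^d$ at its center, so the degrees of the $G_i$ are bounded. Their diameters therefore tend to infinity. Let $Y_k$ be the tree obtained by attaching paths of $1$, $k$, and $k$ vertices to one vertex. Its ratio at that vertex tends to $zw/r_+^2=w/K$, which exceeds $1$ by~\eqref{eq:w}. We can thus fix $k$ so that no $G_i$ contains $Y_k$.

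Let $G=G_i$ have a large diameter $D$, and let $p_0,\dots,p_D$ be a shortest path between two vertices at distance $D$. The vertices $p_k,\dots,p_{D-k}$ have degree $2$, since a third neighbor would give a copy of $Y_k$. Delete them. Every remaining vertex lies in the component of $p_{k-1}$ or in that of $p_{D-k+1}$.

If these components coincide, a shortest path in that component from $p_{k-1}$ to $p_{D-k+1}$ closes up with the deleted vertices to a long induced cycle. A further vertex adjacent to this cycle would give a copy of $Y_k$, so $G$ is the cycle. If this happens infinitely often, then $\lambda^*=4$, which is $\theta_\infty$ of a single vertex.

If the components are distinct, each vertex in the first is within distance $k-1$ of $p_{k-1}$, since it is within distance $D$ of $p_D$. The same holds at the other end, so both components have bounded size. Along a subsequence, $G_i$ then consists of two fixed rooted graphs $(H,v)$ and $(H',v')$, whose roots are joined by a path of length tending to infinity. By monotonicity, $\lambda^*\geq\max\set{\theta_\infty(H,v),\theta_\infty(H',v')}$. Conversely, work with any parameter $\lambda'$ above this maximum. By Lemma~\ref{lem:ray}, both ratios $r(H,v)$ and $r(H',v')$ are less than $r_+$. Cut the joining path at a central edge. The ratios of the two parts at the ends of that edge tend to $r_-<1/2$. By~\eqref{eq:join}, $\theta(G_i)<\lambda'$ for large $i$. So $\lambda^*$ equals the maximum.
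\end{IEEEproof}

\begin{theorem}
\label{thm:limit}
A real number is a limit point of the growth rates of sequences of coloring channels, over all finite alphabets, if and only if it equals $2+K+K^{-1}$ for some $K\geq1$ that satisfies one of the following:
\begin{enumerate}
\item $K^n(K^3-K-1)+1=0$ for some integer $n\geq3$ (this includes $K=1$),
\item $K^4=K+1$,
\item $K\geq\rho$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\lambda>\rho^5$. Lemma~\ref{lem:tune} with $s=1$, together with Lemma~\ref{lem:ratio}, gives trees with $\lambda(1-C\gamma^{-k})\leq\theta(T)<\lambda$. So $\lambda$ is a limit point, and so is $\rho^5$, since the limit points form a closed set.

By Lemma~\ref{lem:ends}, it remains to find the values $\theta_\infty(H,v)<\rho^5$. If the graphs $H_k$ are paths, the value is $4$. Otherwise, move the root to the first vertex of degree at least $3$ that is met when arriving along the attached path. This does not change $\theta_\infty$, and now $v$ has at least two neighbors in $H$.

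Take $\lambda=\rho^5$, so that $z=\rho^{-5}$, $w=\rho$, $r_-=\rho^{-3}$, and $r_+=\rho^{-2}$. Write $r_k\eqdef f^k(0)$. Then $r_2=\rho^{-4}$ and $(1-r_2)(1-r_3)=1-r_2-z=r_-$. By~\eqref{eq:rec}, each of the following graphs has ratio at least $r_+$ at its root $v$:
\begin{itemize}
\item[(a)] Three leaves attached to $v$. The ratio is $zw^3=r_+$.
\item[(b)] A leaf attached to $v$, together with a path from $v$ to another vertex that carries two leaves. Since $zw^2=r_-$, the ratio is $wf(r_-)=r_+$.
\item[(c)] Paths of two and three vertices attached to $v$. The ratio is $z/((1-r_2)(1-r_3))=r_+$.
\item[(d)] A triangle through $v$, with a leaf at another of its vertices. The ratio is the same as in (c).
\item[(e)] A cycle of length $k\geq4$ through $v$. The ratio is $z/((1-r_{k-2})(1-r_{k-1}))\geq r_+$.
\end{itemize}
By Lemma~\ref{lem:ray} and monotonicity, $H$ contains none of them as a subgraph rooted at $v$. By (a), $v$ has exactly two neighbors. If they are adjacent, then $H$ is a triangle by (d). Otherwise, by (e), they lie in different components of $H-v$. By (b), $H$ then has no vertex of degree at least $3$, so it consists of two paths attached to $v$. By (c), their numbers of vertices are $(1,n)$ for some $n\geq1$, or $(2,2)$.

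We finally compute $\theta_\infty$ for these graphs. At $z=1/4$ we have $r_k=k/(2k+2)$. The ratio at $v$ is then at most $1/2$ for the triangle, $(1,1)$, and $(1,2)$, and greater than $1/2$ in the other cases. Since $r_+$ decreases to $1/2$ as $\lambda$ decreases to $4$, Lemma~\ref{lem:ray} gives $\theta_\infty=4$ in the first three cases. For any other pair $(m,n)$ in our list, $\theta_\infty$ is the unique $\lambda>4$ with $(1-r_m)(1-r_n)=r_-$. Induction on $k$ gives
\[
1-r_k=\frac{K^{k+2}-1}{(K+1)(K^{k+1}-1)}.
\]
For $(1,n)$ the equation becomes $(K^2+K+1)(K^{n+2}-1)=(K+1)^2(K^{n+1}-1)$, which simplifies to $K^n(K^3-K-1)+1=0$. For $(2,2)$ it becomes $(K^2+1)^2(K+1)=(K^2+K+1)^2$, which simplifies to $K^4=K+1$. Each of these values is of the form $\theta_\infty(H,v)$, and is therefore a limit point.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We have shown that finding exact capacities, and encoding and decoding optimal codes, pass from polynomial time to \#P-hardness at one and the same growth rate, $2+\sqrt5$. Up to that value the pairs graph has bounded pathwidth. Beyond it, every graph of maximum degree $3$ appears after a bounded amount of subdivision. We have also found all the limit points of the growth rates. Table~\ref{tab:summary} gives a summary.

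\begin{table}[ht]
\caption{Limit points and complexity as functions of $\lambda$, where $\rho^5\approx4.0796$ and $2+\sqrt5\approx4.2361$}
\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline\hline
Range & Limit points (Theorem~\ref{thm:limit}) & Tasks of Definition~\ref{def:tasks}\\
\hline
$\lambda<4$ & none & polynomial (Theorem~\ref{thm:easy})\\
$4\leq\lambda<\rho^5$ & $4,\ 4.0136,\ 4.0315,\ 4.0399,\ 4.0452,\ \ldots$ & polynomial (Theorem~\ref{thm:easy})\\
$\rho^5\leq\lambda\leq2+\sqrt5$ & every point & polynomial (Theorem~\ref{thm:easy})\\
$\lambda>2+\sqrt5$ & every point & \#P-hard (Theorem~\ref{thm:hard})\\
\hline\hline
\end{tabular}
\end{table}

The hardness results concern growing alphabets, and they concern exact answers, exponentially small errors, and codes of exactly optimal size. They do not rule out efficient codes that are slightly smaller than optimal. For a fixed alphabet, or a fixed number of channels, the lexicographic code is both optimal and efficient.

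We close with two questions. First, our hard instances use channels of size two, whereas a reading with three markers gives a channel of size three. Where is the threshold when all channels are required to have the same size, larger than two? Second, our reduction asks many questions about the capacity. Is $\textsc{Rate}_\lambda$ complete for the class PP under many-one reductions, for every rational $\lambda>2+\sqrt5$?

\end{document}
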